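\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\eps}{\varepsilon}
\newcommand{\Unif}{\operatorname{Unif}}
\title{A Short Proof of the H\"older Safety--Performance Frontier\\in Data-Driven Pricing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A seller who learns a price from past valuations can guard against Wasserstein shifts by discounting it, at some cost to her guarantee under Kolmogorov shifts. \citet{Feng2026} found the order of the optimal tradeoff when future valuations satisfy a H\"older condition. We give a short, self-contained proof of this theorem. The upper bound comes from one regret inequality, written in a distance that both metrics control. The lower bound comes from one pair of two-component mixtures. The three regimes of the frontier need no separate arguments, and no empirical-process inequality, randomized policy or small-radius condition is used. The proof yields absolute constants, valid for all H\"older exponents and radii in $(0,1]$, and it extends to Kolmogorov and Wasserstein radii that are not comparable.
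\end{abstract}

\section{Introduction}\label{sec:intro}

The price that would have earned the most from past customers may earn much less from the next one. If a group of buyers valued the product just above that price, a slight fall in their valuations loses all their purchases. A discount insures against this event, but it wastes revenue when valuations have not moved.

\citet{BesbesMaMouchtaki2025} analyze both effects for independent observations whose laws lie within distance $\eps$ of the future law. Under Kolmogorov distance, the empirically optimal price has regret of order $\eps$. Under Wasserstein distance it can fail, and a discounted price attains the optimal order $\sqrt\eps$. Discounting for robustness is an older idea: \citet{HartNisan2025}, who prove a general Wasserstein form of it, trace it to an argument of Nisan reported by \citet{BalcanEtAl2008}. \citet{BrustleCaiDaskalakis2020} obtain related guarantees under the L\'evy distance, which allows errors in both values and probabilities.

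\citet{Feng2026} asks for the least Wasserstein regret $G_E(b)$ of a policy whose Kolmogorov regret is at most $b$. Theorem~1 of that paper gives its order when the future law assigns mass at most $5|I|^\alpha$ to each interval $I$. For fixed $0<\alpha<1$, sufficiently small $\eps$ and all $b\ge2\eps$, the order is
\begin{equation}\label{eq:phi}
\Phi_\alpha(\eps,b)=\max\Bigl\{\sqrt\eps,\ \min\Bigl\{\eps^{\alpha/(1+\alpha)},\frac{\eps}{b}\Bigr\}\Bigr\}.
\end{equation}
The proof there, which is the only one we know, uses six lemmas. They include an empirical-process bound obtained by symmetrization and Doob's inequality, and an interpolation inequality between the two metrics. Three policies and three choices of lower-bound instance are then matched across budget ranges, under two lists of smallness conditions on $\eps$.

\subsection{Main results and implications}

We prove Feng's theorem from first principles in the stronger form
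\[
\tfrac1{576}\,\Phi_\alpha(\eps,b)\le G_E(b)\le36\,\Phi_\alpha(\eps,b)
\qquad(0<\alpha\le1,\quad 0<\eps\le1,\quad b\ge2\eps).
\]
Two changes reduce the argument to one short lemma for each inequality.

First, we average the gap between distribution functions over windows of length $s$. The resulting distance measures the sales that a discount of $s$ can fail to recover. It is controlled by either metric, and its sampling error is bounded by a variance calculation. The window is only a parameter of the analysis and may be longer than the actual discount. One inequality therefore covers both metrics and all budgets, including $b=2\eps$, where our policy gives no discount.

Second, our hard instances superimpose a narrow block of valuations on a fixed uniform background, and the whole block is moved. The H\"older condition then takes one line to check, and no optimal price has to be found.

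Several ingredients are borrowed. The discounted policy and the comparison of sales at two nearby prices come from \citet{BesbesMaMouchtaki2025}. The window distance is the norm of \citet{Stepanoff1926}, applied to distribution functions. Balancing $s^\alpha$ against $\eps/s$ and bounding sampling error by an integrated variance are standard devices; they also appear in Appendices~F and~B of \citet{Feng2026}. The lower bound keeps Feng's plan of moving mass across the price $1/2$ under a common history and bounding a weighted sum of two regrets. That plan is a two-point constrained-risk argument in the spirit of \citet{BrownLow1996}.

Section~\ref{sec:model} recalls the model, Section~\ref{sec:frontier} states the theorem, and Section~\ref{sec:unequal} treats unequal radii. The appendices contain the complete proofs. We do not revisit Feng's separate results on oracle access, the bounded-density gap, finite samples or finite classes.

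\section{Model and Performance Criteria}\label{sec:model}

\subsection{Prices, valuations and heterogeneity}

We use the model of \citet{Feng2026}. All laws are Borel probability measures on $[0,1]$. Under a valuation law $\mu$, the revenue of a price $p\in[0,1]$, the optimal revenue and the regret are
\[
r_\mu(p)=p\,\mu([p,1]),\qquad r_\mu^\star=\sup_{p\in[0,1]}r_\mu(p),\qquad \ell_\mu(p)=r_\mu^\star-r_\mu(p).
\]
Write $F_\eta$ for the distribution function of $\eta$, defined on the whole real line. The Kolmogorov and one-Wasserstein distances are
\[
d_K(\eta,\xi)=\sup_x|F_\eta(x)-F_\xi(x)|,\qquad
d_W(\eta,\xi)=\int_0^1|F_\eta(x)-F_\xi(x)|\,dx.
\]
The future law $\mu$ belongs to the class
\[
\mathcal H_{\alpha,5}=\{\mu:\ \mu(I)\le5|I|^\alpha\text{ for all intervals }I\subseteq[0,1]\}.
\]
The seller observes independent valuations $X_i\sim\nu_i$, $1\le i\le n$. For $M\in\{K,W\}$, the environment $(\mu;\nu_1,\dots,\nu_n)$ is \emph{$M$-admissible} in experiment $F$ if $\mu\in\mathcal H_{\alpha,5}$ and $d_M(\nu_i,\mu)\le\eps$ for each $i$. Experiment $A$ also requires each $\nu_i$ to lie in $\mathcal H_{\alpha,5}$.

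\subsection{Policies, risks and the frontier}

A policy $\pi$ specifies, for each $n$, a measurable stochastic kernel that draws a price $P_n\in[0,1]$ given $(X_1,\dots,X_n)$. It may depend on $\alpha$, $\eps$ and the budget, but not on the metric. For an experiment $E\in\{F,A\}$, define
\[
R_{M,n}^E(\pi)=\sup\mathbb E\,\ell_\mu(P_n),\qquad
R_M^E(\pi)=\limsup_{n\to\infty}R_{M,n}^E(\pi),
\]
where the supremum runs over the $M$-admissible environments of $E$. The frontier is
\[
G_E(b)=\inf\{R_W^E(\pi):\ R_K^E(\pi)\le b\}.
\]

\section{The H\"older Frontier with Absolute Constants}\label{sec:frontier}

\begin{theorem}[Uniform H\"older frontier]\label{thm:frontier}
Let $0<\alpha\le1$, $0<\eps\le1$ and $E\in\{F,A\}$. For every $b\ge2\eps$,
\[
\frac1{576}\,\Phi_\alpha(\eps,b)\le G_E(b)\le36\,\Phi_\alpha(\eps,b).
\]
\end{theorem}

This contains Theorem~1 of \citet{Feng2026}, with radius threshold $\eps_0(\alpha)=1$ and constants independent of $\alpha$. We have not optimized the constants.

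Both bounds are organized around one interval of price scales. Put $h=\eps^{1/(1+\alpha)}$, so that $\eps\le h\le\sqrt\eps\le1$. For $t>0$,
\begin{equation}\label{eq:scales}
t\in[h,\sqrt\eps]\quad\Longleftrightarrow\quad t\le\frac\eps t\le t^\alpha.
\end{equation}
A Wasserstein shift can move mass $\eps/t$ through a distance $t$. Up to constants, the first inequality on the right says that losing this mass costs more than a discount of $t$. The second says that the H\"older class lets this mass sit in an interval of length $t$. Let $T$ be the projection onto $[h,\sqrt\eps]$. Then \eqref{eq:phi} reads
\begin{equation}\label{eq:projection}
\Phi_\alpha(\eps,b)=\frac{\eps}{T(b)},\qquad T(x)=\min\{\sqrt\eps,\max\{h,x\}\}.
\end{equation}
The three regimes correspond to $b$ lying below, inside or above the interval.

For the upper bound, a discount of at most $s$ has Wasserstein risk at most $2\eps/s+2s+5s^\alpha$. By \eqref{eq:scales}, this is of order $\eps/s$ throughout the interval. For the lower bound, the same two inequalities show that at each scale $t$ in the interval, any policy incurs Kolmogorov risk at least $t/24$ or Wasserstein risk at least $\eps/(24t)$. Appendix~\ref{app:frontier} proves these facts and applies them with $s$ and $t$ comparable to $T(b)$.

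\section{Robustness to Unequal Radii}\label{sec:unequal}

Let $G_E(b;\eps_K,\eps_W)$ be the frontier when $K$-admissibility uses radius $\eps_K$ and $W$-admissibility uses radius $\eps_W$. Proposition~2 of \citet{Feng2026} shows that the order is unchanged for small radii whose ratio stays between two positive constants. Our proof applies directly to a wider range.

\begin{proposition}[Unequal-radius frontier]\label{prop:unequal}
Let $0<\alpha\le1$, $0<\eps_W\le1$, $C>0$ and $0<\eps_K\le C\eps_W^{1/(1+\alpha)}$. For $E\in\{F,A\}$ and every $b\ge2\eps_K$,
\[
\frac1{576}\,\Phi_\alpha(\eps_W,b)\le G_E(b;\eps_K,\eps_W)\le18(1+C)\,\Phi_\alpha(\eps_W,b).
\]
\end{proposition}

In particular, the ratio $\eps_K/\eps_W$ may tend to zero, or grow as fast as $\eps_W^{-\alpha/(1+\alpha)}$. The proof is in Appendix~\ref{app:unequal}.

\section*{Conclusion}

The H\"older frontier reflects one tradeoff, between a discount of size $t$ and lost sales of size $\eps/t$. Regularity fixes the smallest scale at which this tradeoff arises, and the cost of discounting fixes the largest. A deterministic discount of $\min\{\sqrt\eps,b/2-\eps\}$, which does not depend on $\alpha$, is optimal up to an absolute factor for every budget $b\ge2\eps$. The argument does not identify sharp leading constants.

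\appendix

\section{Proof of the H\"older Frontier}\label{app:frontier}

Fix the experiment $E$ and omit it from the notation for risks.

\subsection{The window distance and discounted empirical prices}

Let $\widehat\nu_n$ be the empirical law of the sample, and let $\widehat p_n$ be the smallest observation at which $r_{\widehat\nu_n}$ is largest. This choice is measurable. It maximizes $r_{\widehat\nu_n}$ over $[0,1]$, because a price with positive empirical revenue can be rounded up to an observation without losing a sale. For $u\ge0$, let $\pi^u$ be the policy that posts $(\widehat p_n-u)_+$.

\begin{lemma}[Risks of a discount]\label{lem:upper}
If $s>0$ and $0\le u\le s$, then
\[
R_K(\pi^u)\le2\eps+2u,\qquad R_W(\pi^u)\le\frac{2\eps}{s}+2s+5s^\alpha.
\]
\end{lemma}

\begin{proof}
Define the window distance
\begin{equation}\label{eq:window}
D_s(\eta,\xi)=\sup_{p\in\mathbb R}\frac1s\int_{p-s}^p|F_\eta(x)-F_\xi(x)|\,dx
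\ \le\ \min\Bigl\{d_K(\eta,\xi),\frac{d_W(\eta,\xi)}s\Bigr\}.
\end{equation}
It is a norm of $F_\eta-F_\xi$, so it is symmetric, is convex in each argument, and obeys the triangle inequality. We claim that for all laws $\eta,\xi$ and all $p\in[0,1]$,
\begin{equation}\label{eq:transfer}
r_\xi\bigl((p-s)_+\bigr)\ge r_\eta(p)-s-D_s(\eta,\xi).
\end{equation}
If $p<s$, the right side is negative. Otherwise, each $x\in(p-s,p)$ satisfies
\[
\eta([p,1])-\xi([p-s,1])\le F_\xi(x)-F_\eta(x).
\]
Averaging over $x$ gives $\xi([p-s,1])\ge\eta([p,1])-D_s(\eta,\xi)$, and multiplying by $p-s\in[0,1]$ gives \eqref{eq:transfer}.

Now fix an environment and put $\Delta=s+D_s(\widehat\nu_n,\mu)$. Apply \eqref{eq:transfer} once in each direction, using the optimality of $\widehat p_n$ in between. For every $p\in[0,1]$,
\[
r_\mu\bigl((\widehat p_n-s)_+\bigr)\ge r_{\widehat\nu_n}(\widehat p_n)-\Delta
\ge r_{\widehat\nu_n}\bigl((p-s)_+\bigr)-\Delta\ge r_\mu(p)-2\Delta.
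\]
Raising the price from $(\widehat p_n-s)_+$ to $(\widehat p_n-u)_+$ loses only the buyers in an interval of length at most $s-u$, each of whom paid at most $1$. Since $\mu\in\mathcal H_{\alpha,5}$,
\begin{equation}\label{eq:samplewise}
\ell_\mu\bigl((\widehat p_n-u)_+\bigr)\le2D_s(\widehat\nu_n,\mu)+2s+5(s-u)^\alpha.
\end{equation}

Let $\bar\nu_n=n^{-1}\sum_i\nu_i$. The triangle inequality, convexity and \eqref{eq:window} give
\[
D_s(\widehat\nu_n,\mu)\le\max_iD_s(\nu_i,\mu)+d_W(\widehat\nu_n,\bar\nu_n)/s.
\]
For each $x$, the variable $F_{\widehat\nu_n}(x)$ is an average of independent indicators, with mean $F_{\bar\nu_n}(x)$ and variance at most $1/(4n)$. Cauchy--Schwarz and integration over $x$ yield $\mathbb E\,d_W(\widehat\nu_n,\bar\nu_n)\le1/(2\sqrt n)$. Hence \eqref{eq:samplewise} implies
\begin{equation}\label{eq:master}
\mathbb E\,\ell_\mu\bigl((\widehat p_n-u)_+\bigr)
\le2\max_iD_s(\nu_i,\mu)+2s+5(s-u)^\alpha+\frac1{s\sqrt n}.
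\end{equation}
By \eqref{eq:window}, the maximum is at most $\eps/s$ in a $W$-admissible environment and at most $\eps$ in a $K$-admissible one. Take the supremum over environments and let $n\to\infty$. This proves the bound on $R_W$, and it gives $R_K(\pi^u)\le2\eps+2s+5(s-u)^\alpha$ for every $s>u$. The policy does not depend on $s$, so we may let $s\downarrow u$.
\end{proof}

\subsection{A moving block and the every-price inequality}

\begin{lemma}[Tradeoff at one scale]\label{lem:lower}
For every $t\in[h,\sqrt\eps]$ and every policy $\pi$,
\begin{equation}\label{eq:tradeoff}
\frac{\min\{R_K(\pi),R_W(\pi)\}}{t}+\frac{R_W(\pi)}{\eps/t}\ge\frac1{12}.
\end{equation}
\end{lemma}

\begin{proof}
Put $m=\eps/t$, so that $t\le m\le t^\alpha\le1$ by \eqref{eq:scales}. Define two laws on $[0,1]$:
\begin{align*}
\nu&=(1-m)\Unif\bigl[\tfrac12,1\bigr]+m\Unif\bigl[\tfrac12,\ \tfrac12+\tfrac t3\bigr],\\
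\mu&=(1-m)\Unif\bigl[\tfrac12,1\bigr]+m\Unif\bigl[\tfrac12-\tfrac{5t}{12},\ \tfrac12-\tfrac t{12}\bigr].
\end{align*}
They differ by translating a block of mass $m$ and width $t/3$ through $5t/12$, so $d_W(\nu,\mu)=5mt/12\le\eps$. Both lie in $\mathcal H_{\alpha,5}$: since $\min\{1,y\}\le y^\alpha$ for $y\ge0$, either law gives an interval $I\subseteq[0,1]$ mass at most
\[
2|I|+m\min\{1,3|I|/t\}\le2|I|^\alpha+t^\alpha(3|I|/t)^\alpha\le5|I|^\alpha.
\]

Selling to everyone shows that $r_\nu^\star\ge1/2$ and $r_\mu^\star\ge1/2-5t/12$. A price $p\le1/2-t/12$ therefore has $\ell_\nu(p)\ge t/12$. Any higher price misses the block of $\mu$, so $r_\mu(p)\le(1-m)\,2p(1-p)\le(1-m)/2$ and $\ell_\mu(p)\ge m/2-5t/12\ge m/12$. As regrets are nonnegative,
\begin{equation}\label{eq:everyprice}
\frac{\ell_\nu(p)}t+\frac{\ell_\mu(p)}m\ge\frac1{12}\qquad\text{for all }p\in[0,1].
\end{equation}

In both experiments, $(\nu;\nu,\dots,\nu)$ is admissible for both metrics and $(\mu;\nu,\dots,\nu)$ is $W$-admissible. The sample, and hence $P_n$, has the same law in these two environments. Averaging \eqref{eq:everyprice} over the law of $P_n$ gives
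\[
\frac{\min\{R_{K,n}(\pi),R_{W,n}(\pi)\}}t+\frac{R_{W,n}(\pi)}m\ge\frac1{12}.
\]
The upper limit of the left side as $n\to\infty$ is at most the left side of \eqref{eq:tradeoff}.
\end{proof}

\subsection{Choosing the scale}\label{app:scale}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
\emph{Upper bound.} Take $u=\min\{\sqrt\eps,b/2-\eps\}\ge0$ and $s=\max\{h,u\}\in[h,\sqrt\eps]$. By Lemma~\ref{lem:upper} and \eqref{eq:scales},
\[
R_K(\pi^u)\le b,\qquad R_W(\pi^u)\le9\eps/s.
\]
Either $s=\sqrt\eps$, or $b=2u+2\eps\le4s$. Since also $h\le s$, in both cases $T(b)\le4s$. Thus $G_E(b)\le36\eps/T(b)$.

\emph{Lower bound.} Suppose $R_K(\pi)\le b$, and apply Lemma~\ref{lem:lower} with $t=T(24b)\le24T(b)$. If $t\ge24b$, the first term of \eqref{eq:tradeoff} is at most $1/24$. Otherwise $t=\sqrt\eps=\eps/t$, and the first term is at most the second. In both cases the second term is at least $1/24$, so
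\[
R_W(\pi)\ge\frac{\eps}{24t}\ge\frac{\eps}{576\,T(b)}.
\]
By \eqref{eq:projection}, these are the two asserted bounds.
\end{proof}

\section{Proof of the Unequal-Radius Frontier}\label{app:unequal}

\begin{proof}[Proof of Proposition~\ref{prop:unequal}]
Define $h$ and $T$ with $\eps=\eps_W$. The only Kolmogorov environment used in Lemma~\ref{lem:lower} has history equal to its future, so it is admissible at any radius. The lower bound of Appendix~\ref{app:scale} therefore holds unchanged.

For the upper bound, \eqref{eq:master} now gives $R_K(\pi^u)\le2\eps_K+2u$, while the bound on $R_W$ is the same. Take $u=\min\{\sqrt\eps,b/2-\eps_K\}$ and $s=\max\{h,u\}$. Then $R_K(\pi^u)\le b$ and $R_W(\pi^u)\le9\eps/s$. Either $s=\sqrt\eps$, or $b=2u+2\eps_K\le2(1+C)s$. Hence $T(b)\le2(1+C)s$, and $R_W(\pi^u)\le18(1+C)\eps/T(b)$.
\end{proof}

\end{document}
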